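\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\Sph}{\mathcal S^{n-1}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sliced Optimal Transport Control\\ without Stability Assumptions}
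\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sliced optimal transport control steers a probability law by matching one random projection at each sampling instant. Ito and Dong proved that, for sampling period $h$, this controller follows the averaged sliced flow with mean squared Wasserstein error $O(h)$. They assume that a flow map exists and that the averaged feedback satisfies two Lipschitz conditions, one of them along the random iterates. We show that the same order holds without these hypotheses if the flow is matched with the controller at the final time instead of the initial time. In dimension at least three, it suffices that the initial density is square integrable and that both endpoint laws have finite fourth moments. The target may be atomic, disconnected, or unbounded. In the plane, a bounded initial density and compact supports suffice. The order $h$ is optimal. For arbitrary laws with finite second moments we obtain a dimension-free bound of order $h^{2/3}$, and we prove that no such uniform bound holds for deterministic comparison flows. For the original comparison, with the initial law prescribed, we prove that the flow map always exists, that the controller always approaches the set of such flows, and that one Lipschitz condition already gives the order $h$.
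\end{abstract}

\noindent\textbf{Keywords:} Distribution steering, sliced Wasserstein flow, stochastic approximation, shadowing, monotone operators

\section{Introduction}

In distribution steering, a feedback law is designed to carry the law of the state from a given initial distribution to a given target. Optimal transport solves this problem with minimum energy, but it needs a transport map in the whole state space \cite{BB,CGP}. Projection methods use only transport on the line, where the optimal map is found by sorting \cite{PKD,Bon}. Ito and Dong \cite{ID} turned this idea into a finite-horizon controller. At each sampling instant it draws a direction and moves the state along it, toward the value prescribed by the projected transport map. Its average over directions generates the averaged sliced flow, a time change of the sliced-Wasserstein flow.

The controller is linked to the flow by \cite[Theorem~3]{ID}, which bounds their expected squared Wasserstein distance by $Ch$ on an interval $[0,\bar t]\subset[0,1)$. That theorem has three hypotheses: a flow map exists, the averaged feedback is Lipschitz between the random iterates and the flow, and it is Lipschitz along the flow. These are conditions on the solutions, and \cite{ID} does not derive them from the endpoint laws. The difficulty is that the projected maps can be discontinuous, as happens whenever a projection of the target has a gap in its support.

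We remove these hypotheses by reversing time. Up to a linear term, the averaged sliced flow ascends a convex function. Run backward, it is therefore stable for every target, and exactly one flow ends at the final state of the controller. We prove that this flow stays close to the controller over the whole interval. In particular, it starts close to the prescribed initial law, though in general not exactly there. This is a shadowing, or backward error, form of the convergence theorem.

Proposition~\ref{prop:backward} constructs the backward flow. Theorem~\ref{thm:main}, the main result, gives the error $O(h)$ under integrability conditions on the data, and the error $O(h^{2/3})$ for all data. Theorem~\ref{thm:forward} returns to flows with the prescribed initial law. It shows that the first and third hypotheses of \cite[Theorem~3]{ID} can be deleted with no change in the conclusion. Without the second, the controller still converges to the set of these flows, although we obtain no rate in that case. Propositions~\ref{prop:sharp} and~\ref{prop:random} show that the order $h$ is optimal and that a bound uniform over laws with bounded second moments requires a comparison flow that depends on the directions.

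Weak solutions of the sliced-Wasserstein flow were constructed by Bonnotte \cite{Bon}, and their long-time behavior was studied in \cite{CS1}. Cozzi and Santambrogio \cite{CS2} recently proved a Lipschitz bound on the velocity, and hence uniqueness, for bounded densities. Their condition on the target forces its projections to be supported on compact intervals, so it excludes Gaussian mixtures and separated clusters. Convergence of slice matching to the target, a different question, is treated in \cite{LMW,TBN}. Qualitative vanishing-step results are known for nonsmooth stochastic gradient descent in finite dimension \cite{BHS}. Stochastic Euler schemes for measures are analyzed in \cite{CSS2} for dissipative fields, whose monotonicity has the sign opposite to ours.

Several of our tools have precedents. The semiconcavity of the sliced cost and its barycentric supergradient appear in \cite{VKM}. The use of maximal monotone operators on random variables to evolve measures is developed in \cite{CSS1}. Shadowing an expanding system from its last point is classical, and Orvieto and Lucchi \cite{OL} apply it to gradient descent on smooth strongly concave functions. Our deterministic estimates follow the a posteriori method of \cite{NSV}. The obstacle specific to our setting is that the field is nonsmooth while the backward flow depends on all the directions, so martingale cancellation is lost. We overcome it with two estimates. One confines the accumulated noise of every particle to a small ball, in the spirit of the taut strings of \cite{LS}. The other shows that such uniformly small displacements change the convex potential only to second order beyond its linearization. It uses the energy method for projections, as in \cite{PS}.

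Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:reverse} studies the flow in reverse time. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:forward} treats a prescribed initial law, and Section~\ref{sec:examples} gives the two lower bounds. The longer proofs of auxiliary results are collected in the appendices.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Projected transport maps}

Let $n\ge2$, let $|\cdot|$ be the Euclidean norm, and let $\sigma$ be the uniform probability measure on $\Sph$. For a law $\rho$ on $\R^n$, let $\rho_\theta$ be its image under $x\mapsto\theta^\top x$, and set
\[
m_q(\rho):=\Big(\int|x|^q\rho(\dd x)\Big)^{1/q},\qquad
I_\alpha(\rho):=\iint|x-x'|^{-\alpha}\rho(\dd x)\rho(\dd x').
\]
We write $\cP_q$ for the laws with $m_q<\infty$. The sliced distance is defined by $SW_2^2(\mu,\nu):=\int W_2^2(\mu_\theta,\nu_\theta)\,\sigma(\dd\theta)$ and satisfies $SW_2^2\le W_2^2/n$. The distribution and quantile functions of a real law or random variable are denoted by $F$ and $F^{-1}$.

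Fix an initial law $\rho_0\in\cP_2$ and a target $\rho_1\in\cP_2$. Put $Q_\theta:=F^{-1}_{\rho_{1,\theta}}$, extended to $[0,1]$ by its limits, and define
\[
\cT_\rho^\theta(s):=\int_0^1Q_\theta\big((1-v)F_{\rho_\theta}(s-)+vF_{\rho_\theta}(s)\big)\,\dd v .
\]
This function is nondecreasing. If $\rho_\theta$ has no atoms, it is the optimal transport map used in \cite{ID}. In general it is the barycentric projection of the optimal plan, as in \cite{VKM}. For uniform laws on $N$ points with distinct projections, it matches the points by rank.

For a real random variable $S$ and an independent $V$ uniform on $(0,1)$, set $U_S:=(1-V)F_S(S-)+VF_S(S)$. Then $U_S$ is uniform and $S=F_S^{-1}(U_S)$ almost surely \cite[Proposition~2.1]{Rus}. If $S\sim\rho_\theta$, the definition and Jensen's inequality give
\begin{equation}\label{eq:T}
\cT^\theta_\rho(S)=\E[Q_\theta(U_S)\mid S],\qquad \|\cT_\rho^\theta(S)\|_{L^q}\le m_q(\rho_1)\quad(q\ge1).
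\end{equation}

\subsection{Iterative controller and averaged flow}

We label particles by their initial positions $\omega\in\R^n$. States are then elements of $\cH:=L^2(\rho_0;\R^n)$, with norm $\|\cdot\|$, and the initial state is $x_0(\omega)=\omega$. Integration over $\omega$ is denoted by $\E_0$. For $X\in\cH$ with law $\rho$, set
\[
g_\theta(X):=\big(\theta^\top X-\cT^\theta_\rho(\theta^\top X)\big)\theta,\qquad
p(X):=\int\cT_\rho^\theta(\theta^\top X)\,\theta\,\sigma(\dd\theta).
\]
The average of $g_\theta(X)$ over $\theta$ is $\bar g(X):=X/n-p(X)$.

Fix $\bar t\in(0,1)$ and a gain $\lambda\in C^1([0,\bar t])$ with $\lambda\ge0$. Put $\Lambda:=\max\lambda$, $\Lambda':=\max|\dot\lambda|$, and $\tau(t):=\int_0^t\lambda$. Throughout, $h\in(0,1]$ and $h\Lambda\le1/2$. Let $t_k:=kh$, $K:=\lfloor\bar t/h\rfloor$, and $\gamma_k:=h\lambda(t_k)$. Let $\Gamma$ be an upper bound for $\tau(\bar t)$ and for all the sums $\sum_{k<K}\gamma_k$, for instance $\Gamma=\Lambda$.

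Given independent directions $\theta_k\sim\sigma$, the iterative sliced controller generates
\begin{equation}\label{eq:scheme}
x^h_{k+1}=x_k^h-\gamma_k\,g_{\theta_k}(x_k^h),\qquad x_0^h=x_0 .
\end{equation}
For a fixed sequence of directions, $\rho_k^h$ denotes the law of $x_k^h$ under $\rho_0$. In statements about \eqref{eq:scheme}, $\E$ is the expectation over the directions.

\begin{definition}[\bf Averaged sliced flow]
An averaged sliced flow, or simply a flow, is an absolutely continuous curve $y:[0,\bar t]\to\cH$ such that $\dot y(t)=-\lambda(t)\bar g(y(t))$ for almost every $t$.
\end{definition}

By \eqref{eq:T}, $\|\dot y\|\le\lambda(\|y\|+m_2(\rho_1))$. Hence the size and the Lipschitz constant of a flow are bounded in terms of its norm at any one time.

\subsection{Problem formulation}

For absolutely continuous $\rho_0$, Ito and Dong \cite[Theorem~3]{ID} prove
\begin{equation}\label{eq:ID}
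\E\Big[\max_{k\le K}W_2^2(\rho_k^h,\rho_{t_k})\Big]\le Ch
\end{equation}
under their Assumptions 1 and 2, which consist of the following conditions.
\begin{itemize}
\item[(A1)] There is a flow $y$ with $y(0)=x_0$ and absolutely continuous laws $\rho_t$. It is represented by Borel maps $\Phi_t$ whose trajectories $t\mapsto\Phi_t(\omega)$ are absolutely continuous and solve the averaged equation for $\rho_0$-almost every $\omega$.
\item[(A2)] $\|\bar g(x_k^h)-\bar g(y(t_k))\|\le L\|x_k^h-y(t_k)\|$ almost surely, for all small $h$ and all $k\le K$.
\item[(A3)] $\|\bar g(y(s))-\bar g(y(t))\|\le L\|y(s)-y(t)\|$ for all $s,t\in[0,\bar t]$.
\end{itemize}

\begin{problem}
Bound the distance from the controller \eqref{eq:scheme} to an averaged sliced flow using only conditions on $\rho_0$ and $\rho_1$, with no regularity required of $\rho_1$.
\end{problem}

\section{The Averaged Sliced Flow in Reverse Time}\label{sec:reverse}

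\subsection{Convex potential and backward well-posedness}

Expanding the square in $\frac12SW_2^2(\Law X,\rho_1)$ produces the cross term $-G(X)$, where
\[
G(X):=\int_{\Sph}\int_0^1F^{-1}_{\theta^\top X}(u)\,Q_\theta(u)\,\dd u\,\sigma(\dd\theta).
\]

\begin{lemma}[\bf Convex potential]\label{lem:G}
For $X,X'\in\cH$ and $c>0$,
\[
\|p(X)\|\le m_2(\rho_1),\qquad p(cX)=p(X),\qquad G(X)=\langle p(X),X\rangle\ge\langle p(X'),X\rangle .
\]
The function $G$ is convex and $m_2(\rho_1)$-Lipschitz, and $p(X)$ is the element of least norm in $\partial G(X)$.
\end{lemma}

The proof is in Appendix~\ref{app:G}.

\begin{proposition}[\bf Backward well-posedness]\label{prop:backward}
For every $X\in\cH$, exactly one flow satisfies $y(\bar t)=X$. Along it, $\|p(y(t))\|$ is nondecreasing in $t$. Any two flows satisfy
\begin{equation}\label{eq:contract}
\sup_t\|y(t)-\tilde y(t)\|\le\ee^{\Gamma/n}\|y(\bar t)-\tilde y(\bar t)\| .
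\end{equation}
\end{proposition}

\begin{proof}
Since $p$ is monotone, $\ee^{2\tau/n}\|y-\tilde y\|^2$ is nondecreasing. This gives \eqref{eq:contract} and uniqueness.

For existence we use \cite[Theorem~3.1]{Bre}. For a maximal monotone operator $A$ with least-norm selection $A^0$ and a point $X$ in its domain, it provides a Lipschitz curve $u$ on $[0,\infty)$ with $u(0)=X$, $u'=-A^0u$ almost everywhere, and $\|A^0u\|$ nonincreasing. Take $A=\partial G$, so that $A^0=p$, and set
\[
c(t):=\ee^{(\tau(\bar t)-\tau(t))/n},\qquad s(t):=n\big(1-1/c(t)\big),\qquad y(t):=c(t)\,u(s(t)).
\]
Then $\dot c=-\lambda c/n$ and $\dot s=-\lambda/c$. The chain rule holds almost everywhere on the open set $\{\lambda>0\}$, and $u\circ s$ has derivative zero elsewhere. As $p(cu)=p(u)$, we get $\dot y=\lambda(p(y)-y/n)$. Finally, $\|p(y(t))\|=\|p(u(s(t)))\|$ is nondecreasing because $s$ is nonincreasing.
\end{proof}

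\subsection{A backward error estimate}

Define the linearization error of $G$ at $X$ by
\[
D(X;M):=G(X+M)-G(X)-\langle p(X),M\rangle\ge0 .
\]
It vanishes at $M=0$ and is $2m_2(\rho_1)$-Lipschitz in $M$. The next estimate shows that evaluating $p$ at a nearby state costs only this error, whether or not $p$ is continuous.

\begin{proposition}[\bf Backward error estimate]\label{prop:error}
Let $z:[0,\bar t]\to\cH$ be absolutely continuous, let $\xi:[0,\bar t]\to\cH$ be piecewise constant, and set
\[
f:=\dot z-\lambda\big(p(\xi)-z/n\big),\qquad \varepsilon:=D(\xi;z-\xi).
\]
Then every flow $y$ satisfies
\[
\sup_t\|z(t)-y(t)\|^2\le\ee^{2\Gamma/n}\Big[2\|z(\bar t)-y(\bar t)\|^2+4\int_0^{\bar t}\lambda\varepsilon\,\dd t+4\Big(\int_0^{\bar t}\|f\|\,\dd t\Big)^2\Big].
\]
\end{proposition}

\begin{proof}
The subgradient inequalities at $\xi$ and at $y$ read
\[
G(y)\ge G(z)-\varepsilon+\langle p(\xi),y-z\rangle,\qquad G(z)\ge G(y)+\langle p(y),z-y\rangle .
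\]
Their sum gives $\langle p(\xi)-p(y),z-y\rangle\ge-\varepsilon$. Put $e:=\ee^{\tau/n}(z-y)$, $a:=\sup\|e\|$, and $c:=\ee^{\Gamma/n}$. Then $\frac{\dd}{\dd t}\|e\|^2\ge-2c^2\lambda\varepsilon-2ca\|f\|$. Integrating up to $\bar t$ yields
\[
a^2\le\|e(\bar t)\|^2+2c^2\int_0^{\bar t}\lambda\varepsilon+2ca\int_0^{\bar t}\|f\| .
\]
The last term is at most $a^2/2+2c^2(\int\|f\|)^2$, and the claim follows.
\end{proof}

\section{Shadowing of the Iterative Sliced Controller}\label{sec:main}

For each sequence of directions, let $y^h$ be the flow with $y^h(\bar t)=x_K^h$, and let $\tilde\rho^h_t$ be the law of $y^h(t)$. These laws are not claimed to have densities. Set
\[
\cE_h:=\E\Big[\max_{0\le k\le K}\|x_k^h-y^h(t_k)\|^2\Big].
\]
The pair $(x_k^h,y^h(t_k))$ is a coupling, so
\[
\E\Big[\max_{0\le k\le K}W_2^2(\rho_k^h,\tilde\rho_{t_k}^h)\Big]\le\cE_h,\qquad
\E\Big[\max_{0\le k\le K}SW_2^2(\rho_k^h,\tilde\rho_{t_k}^h)\Big]\le\frac{\cE_h}{n}.
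\]
The term $k=0$ controls the distance from $\tilde\rho_0^h$ to $\rho_0$.

\begin{theorem}[\bf Vanishing-step error without stability]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $n\ge3$, $\rho_0$ has a density in $L^2(\R^n)$, and $\rho_0,\rho_1\in\cP_4$. Then
\[
\cE_h\le Ch .
\]
The same holds for $n=2$ if $\rho_0$ has a bounded density and both laws have compact support.
\item[(ii)] For all $\rho_0,\rho_1\in\cP_2$, we have $\cE_h\le Ch^{2/3}$, where $C$ depends only on $m_2(\rho_0)$, $m_2(\rho_1)$, $\Lambda$, and $\Lambda'$, and is nondecreasing in each.
\item[(iii)] Suppose that $\rho_0\in\cP_4$, $I_\alpha(\rho_0)<\infty$, and $\rho_1\in\cP_q$, and let $b$ be such that
\begin{equation}\label{eq:exponents}
0<\alpha<\min\{n,4\},\qquad q\ge4,\qquad 0<b\le1,\qquad \frac{2b}{\alpha}+\frac1q<1 .
\end{equation}
Then $\cE_h\le Ch^{(2+2b)/(3+b)}$.
\end{enumerate}
In (i) and (iii), $C$ depends only on $n$, $\Lambda$, $\Lambda'$, and the exponents, moments, norms, energy, or support radii in the hypothesis.
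\end{theorem}

Part (ii) covers the particle implementation by sorting, uniformly in the dimension and in the number of particles. For planar Gaussian mixtures, such as those in the first experiment of \cite{ID}, part (iii) gives $O(h^{1-\delta})$ for every $\delta>0$.

The proof writes the controller as a bounded displacement of a curve that nearly solves the averaged equation, and then applies Proposition~\ref{prop:error}. We first state the three estimates that this requires.

\subsection{Estimates for the shadowing proof}

\begin{lemma}[\bf Moments and separation]\label{lem:apriori}
For every direction sequence, $k\le K$, $q\ge1$, and $\alpha>0$,
\[
m_q(\rho_k^h)\le m_q(\rho_0)+\Gamma m_q(\rho_1),\qquad I_\alpha(\rho_k^h)\le\ee^{2\alpha\Gamma}I_\alpha(\rho_0).
\]
If $\rho_0$ has a bounded density, then $\|\rho_k^h\|_\infty\le\ee^{2n\Gamma}\|\rho_0\|_\infty$.
\end{lemma}

\begin{proof}
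Step $k$ applies the map
\begin{equation}\label{eq:step}
x\mapsto(I-\gamma_k\theta_k\theta_k^\top)x+\gamma_kT_k(\theta_k^\top x)\,\theta_k,\qquad T_k:=\cT^{\theta_k}_{\rho_k^h}.
\end{equation}
Its linear part has norm at most one, so \eqref{eq:T} gives the moment bound. The map preserves the components orthogonal to $\theta_k$. Since $T_k$ is nondecreasing, it multiplies differences along $\theta_k$ by at least $1-\gamma_k\ge\ee^{-2\gamma_k}$. Thus $|x_k^h(\omega)-x_k^h(\omega')|\ge\ee^{-2\Gamma}|\omega-\omega'|$ for $\omega,\omega'$ in a set of full measure. This bounds $I_\alpha$. It also shows that the inverse of $x_k^h$ increases volumes by a factor at most $\ee^{2n\Gamma}$, which bounds the density.
\end{proof}

\begin{lemma}[\bf Confinement of a martingale]\label{lem:tube}
Let $d_0,\dots,d_{K-1}$ be martingale differences with finite fourth moments in a separable Hilbert space with norm $|\cdot|$. For every $r>0$, there are random vectors $w_0,\dots,w_{K-1}$, not necessarily adapted, such that $M_k:=\sum_{j<k}(d_j-w_j)$ satisfies
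\[
\max_{k\le K}|M_k|\le r,\qquad \E\sum_{k<K}|w_k|^2\le\frac{180}{r^2}\sum_{k<K}\E|d_k|^4 .
\]
\end{lemma}

\begin{lemma}[\bf Linearization error of bounded displacements]\label{lem:D}
Let $X\in\cH$ have law $\rho$, and let $M\in\cH$ satisfy $|M(\omega)|\le r$ for almost every $\omega$.
\begin{enumerate}
\item[(a)] Under \eqref{eq:exponents}, $D(X;M)\le c\,m_q(\rho_1)\,I_\alpha(\rho)^{b/\alpha}\,r^{1+b}$ with $c=c(n,\alpha,b,q)$.
\item[(b)] If every $\rho_\theta$ has a density bounded by $A$ and $\rho_1$ is supported in $\{|x|\le R\}$, then $D(X;M)\le4ARr^2$.
\end{enumerate}
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:tube} and~\ref{app:D}. Lemma~\ref{lem:D} needs a bound on every particle, and not only a bound in mean square. Lemma~\ref{lem:tube} supplies it with no logarithmic loss.

\subsection{Proof of Theorem~\ref{thm:main}}

The first assertion of (i) follows from (iii) with $\alpha=11/4$, $q=4$, and $b=1$. Indeed, \eqref{eq:exponents} holds for $n\ge3$, and Young's inequality gives
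\[
I_\alpha(\rho_0)\le1+\|\rho_0\|_{L^2}^2\int_{|x|\le1}|x|^{-\alpha}\dd x<\infty .
\]
We treat the remaining cases together, setting $b=0$ in (ii) and $b=1$ in the planar case of (i). Fix $r\in(0,1]$ and write $x_k=x_k^h$. The constants $C$ below do not depend on $h$, $r$, or the directions.

\emph{Step 1: confining the noise.} Set $d_k:=\gamma_k(\bar g(x_k)-g_{\theta_k}(x_k))$, so that
\begin{equation}\label{eq:decomp}
x_{k+1}-x_k=-\gamma_k\bar g(x_k)+d_k .
\end{equation}
By \eqref{eq:T} and Lemma~\ref{lem:apriori}, $\|x_k\|+\|\bar g(x_k)\|\le C$ and $\|d_k\|\le Ch$. The $d_k$ are martingale differences in $\cH$, because $\theta_k$ is independent of the earlier directions.

In case (ii), apply Lemma~\ref{lem:tube} in $\cH$. Then $\|M_k\|\le r$, and so $D(x_k;-M_k)\le2m_2(\rho_1)r$.

In the other cases, regard the $d_k$ as $\R^n$-valued martingale differences on the product space of labels and directions, for the filtration generated by $(\omega,\theta_0,\dots,\theta_{k-1})$. Equation~\eqref{eq:T} and Lemma~\ref{lem:apriori} with $q=4$ give $\E\E_0|d_k|^4\le Ch^4$. Lemma~\ref{lem:tube} in $\R^n$ now gives $|M_k(\omega)|\le r$, so Lemma~\ref{lem:D} applies. In case (iii), its constant is bounded by Lemma~\ref{lem:apriori}. In the planar case, the same lemma bounds the density of $\rho_k^h$ and, on letting $q\to\infty$, its support. The projected densities are therefore uniformly bounded, as required in Lemma~\ref{lem:D}(b).

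In every case, with $W:=\sum_{k<K}\|w_k\|$ and $K\le1/h$, we obtain
\begin{equation}\label{eq:three}
\|M_k\|\le r,\qquad D(x_k;-M_k)\le Cr^{1+b},\qquad \E W^2\le K\,\E\sum_{k<K}\|w_k\|^2\le\frac{Ch^2}{r^2}.
\end{equation}

\emph{Step 2: the corrected curve.} From now on the direction sequence is fixed. Set $z_k:=x_k-M_k$. By \eqref{eq:decomp},
\[
z_{k+1}-z_k=-\gamma_k\bar g(x_k)+w_k .
\]
Let $z$ interpolate the values $z(t_k)=z_k$ linearly, and let $\xi=x_k$ on $[t_k,t_{k+1})$ for $k<K$. On $[t_K,\bar t]$, put $z=z_K$ and $\xi=x_K$.

For $k<K$ and $t\in(t_k,t_{k+1})$, we have $\|z(t)-z_k\|\le Ch+\|w_k\|$. The quantities in Proposition~\ref{prop:error} satisfy
\begin{align*}
f(t)&=\frac{w_k}{h}+\big(\lambda(t)-\lambda(t_k)\big)\bar g(x_k)+\frac{\lambda(t)}n\big(z(t)-x_k\big),\\
\varepsilon(t)&\le D(x_k;-M_k)+2m_2(\rho_1)\|z(t)-z_k\| .
\end{align*}
The last interval has length less than $h$, and there $\|f\|\le C$ and $\varepsilon\le Cr^{1+b}$. Hence
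\[
\int_0^{\bar t}\|f\|\le C(W+h+r),\qquad \int_0^{\bar t}\lambda\varepsilon\le C(r^{1+b}+h+hW).
\]

\emph{Step 3: comparison with the flow.} We have $\|z(\bar t)-y^h(\bar t)\|=\|M_K\|\le r$ and $\|x_k-z_k\|\le r$. Since $r^2\le r^{1+b}$, Proposition~\ref{prop:error} gives
\[
\max_{k\le K}\|x_k-y^h(t_k)\|^2\le C(r^{1+b}+h+W^2).
\]
By \eqref{eq:three}, $\cE_h\le C(r^{1+b}+h+h^2r^{-2})$. The choice $r=h^{2/(3+b)}$ yields $\cE_h\le Ch^{(2+2b)/(3+b)}$. In case (ii), the dimension entered only through $1/n\le1$. \qed

\begin{remark}[\bf Dependence on the horizon]
Each constant above is bounded by a factor depending on the data, times fixed powers of $1+\Lambda+\Lambda'$ and $\ee^\Gamma$. For the minimum-energy gain $\lambda(t)=(1-t)^{-1}$, one can take $\ee^\Gamma=(1-\bar t)^{-1}$. The constant in Theorem~\ref{thm:main} is then polynomial in $(1-\bar t)^{-1}$.
\end{remark}

\begin{remark}[\bf Linear systems]
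For a linear system that is controllable on each sampling interval, the input of \cite[Proposition~6]{ID} makes a linearly transformed state follow \eqref{eq:scheme} exactly. The hypotheses of Theorem~\ref{thm:main} are preserved when invertible linear maps are applied to $\rho_0$ and $\rho_1$. The theorem therefore applies to the transformed state at the sampling instants.
\end{remark}

\section{Flows with a Prescribed Initial Law}\label{sec:forward}

In this section $\rho_0\in\cP_2$ is absolutely continuous and $\rho_1\in\cP_2$ is arbitrary, as in \cite{ID}. Let $\cY$ be the set of flows with $y(0)=x_0$.

\begin{theorem}[\bf Existence and convergence]\label{thm:forward}\leavevmode
\begin{enumerate}
\item[(i)] The set $\cY$ is nonempty, and each of its elements satisfies (A1).
\item[(ii)] With no further assumption,
\[
\lim_{h\searrow0}\E\Big[\inf_{y\in\cY}\max_{k\le K}\|x_k^h-y(t_k)\|^2\Big]=0 .
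\]
In particular, if all flows in $\cY$ have the same laws $\rho_t$, the left side of \eqref{eq:ID} tends to zero.
\item[(iii)] If $y\in\cY$ satisfies (A2), then $\E[\max_{k\le K}\|x_k^h-y(t_k)\|^2]\le Ch$, and so \eqref{eq:ID} holds.
\item[(iv)] Suppose that $y\in\cY$ satisfies $\sup_t\|\tilde y(t)-y(t)\|\le L\|\tilde y(0)-x_0\|$ for every flow $\tilde y$. Then all the bounds of Theorem~\ref{thm:main} hold with $y$ in place of $y^h$ and $2(1+L^2)C$ in place of $C$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) contain \cite[Theorem~3]{ID}. The hypothesis of (iv) concerns only the deterministic equation and does not refer to the controller. The proof uses one more estimate, established in Appendix~\ref{app:compact}.

\begin{lemma}[\bf Compactness of the reachable states]\label{lem:compact}
The states $x_K^h$, over all admissible $h$ and all direction sequences, lie in a compact set $\mathcal R\subset\cH$.
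\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
(i) Let $\mathcal Z$ be the set of flows that end in $\mathcal R$. By Proposition~\ref{prop:backward}, it is a continuous image of $\mathcal R$, hence compact in $C([0,\bar t];\cH)$. It contains every $y^h$. By Theorem~\ref{thm:main}(ii), the infimum of $\|y(0)-x_0\|$ over $\mathcal Z$ is zero. It is attained, so $\cY\ne\varnothing$.

Let $y\in\cY$ have laws $\rho_t$, and let $v(t,\omega)$ be a jointly Borel representative of $\dot y$. Set $\Phi_t(\omega):=\omega+\int_0^tv(s,\omega)\,\dd s$, with $\Phi_t(\omega):=\omega$ on the null set where $v(\cdot,\omega)$ is not integrable. Then $\Phi_t$ represents $y(t)$. By Fubini's theorem, for $\omega$ in a set of full measure and almost every $t$,
\[
\partial_t\Phi_t(\omega)=\lambda(t)\Big(\int\cT^\theta_{\rho_t}\big(\theta^\top\Phi_t(\omega)\big)\theta\,\sigma(\dd\theta)-\frac1n\Phi_t(\omega)\Big),
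\]
with an absolutely convergent integral. Each $\cT^\theta_{\rho_t}$ is nondecreasing, so $\ee^{\tau(t)/n}|\Phi_t(\omega)-\Phi_t(\omega')|$ is nondecreasing for $\omega,\omega'$ in that set. Thus $\Phi_t$ has a Lipschitz inverse there. Lipschitz maps preserve Lebesgue null sets, so $\rho_t$ is absolutely continuous.

(ii) Fix $\delta>0$. On the compact set $\{y\in\mathcal Z:\dist(y,\cY)\ge\delta\}$, the function $\|y(0)-x_0\|$ is bounded away from zero. Hence $\dist(y,\cY)^2\le\delta^2+C_\delta\|y(0)-x_0\|^2$ on $\mathcal Z$. Applying this to $y^h$ bounds the expectation in (ii) by $2\delta^2+2(1+C_\delta)\cE_h$. Let $h\to0$ and then $\delta\to0$.

(iii) Convexity will take the place of (A3). Put $P(t):=p(y(t))$, $P_k:=P(t_k)$, $\zeta:=\ee^{\tau/n}y$, and $\kappa:=\lambda\ee^{\tau/n}$. Then $\dot\zeta=\kappa P$ and $P\in\partial G(\zeta)$, so $\frac{\dd}{\dd t}G(\zeta)=\kappa\|P\|^2$ almost everywhere. On $J_k:=[t_k,t_{k+1}]$, the subgradient inequality at $\zeta(t_{k+1})$ gives
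\[
\int_{J_k}\kappa\|P\|^2=G(\zeta(t_{k+1}))-G(\zeta(t_k))\le\int_{J_k}\kappa\langle P_{k+1},P\rangle .
\]
Since $\|P\|$ is nondecreasing by Proposition~\ref{prop:backward},
\[
\int_{J_k}\kappa\|P-P_{k+1}\|^2\le\int_{J_k}\kappa\big(\|P_{k+1}\|^2-\|P\|^2\big)\le Ch\big(\|P_{k+1}\|^2-\|P_k\|^2\big).
\]
Summation and the Cauchy--Schwarz inequality give $\sum_{k<K}\int_{J_k}\lambda\|P-P_{k+1}\|\le C\sqrt h$. As $P$ is bounded and $\lambda$ is Lipschitz, a shift of the index shows that $\sum_{k<j}\int_{J_k}\lambda P_{k+1}$ differs from $\sum_{k<j}\gamma_kP_k$ by $O(h)$. The Riemann sums of the Lipschitz function $\lambda y/n$ also have error $O(h)$. Therefore
\[
\max_{j\le K}\Big\|y(t_j)-x_0+\sum_{k<j}\gamma_k\bar g(y(t_k))\Big\|\le C\sqrt h .
\]
With $e_j:=\|x_j^h-y(t_j)\|$, equation~\eqref{eq:decomp} and (A2) now give
\[
e_j\le\Lambda Lh\sum_{k<j}e_k+\max_{i\le K}\Big\|\sum_{k<i}d_k\Big\|+C\sqrt h .
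\]
By Doob's inequality, the second moment of the maximum is at most $4\sum_k\E\|d_k\|^2\le Ch$. The discrete Gronwall inequality proves the claim for small $h$. For the remaining $h$ it follows from the moment bounds.

(iv) Taking $\tilde y=y^h$ gives $\|x_k^h-y(t_k)\|\le\|x_k^h-y^h(t_k)\|+L\|y^h(0)-x_0\|$. Square, maximize over $k$, and take expectations.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Example 1: Optimality of the order}

Let $a_0$ be the mean of $\rho_0$ minus the mean of $\rho_1$. If $a_0\ne0$ and $\lambda\not\equiv0$, no choice of comparison flow improves on Theorem~\ref{thm:main}(i), even in the sliced distance.

\begin{proposition}[\bf Lower bound]\label{prop:sharp}
For each $h$, let $\tilde y^h$ be any flow that depends measurably on the directions. Then
\[
\liminf_{h\searrow0}\frac1h\,\E\Big[\max_{k\le K}SW_2^2\big(\rho_k^h,\Law\tilde y^h(t_k)\big)\Big]\ge\frac{n-1}{4n^3}\,|a_0|^2\,\ee^{-2\tau(\bar t)/n}\int_0^{\bar t}\lambda^2\,\dd t .
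\]
\end{proposition}

\begin{proof}
Let $a_k$ and $a(t)$ be the means of $x_k^h$ and $\tilde y^h(t)$, minus the target mean. By \eqref{eq:T}, $a_{k+1}=(I-\gamma_k\theta_k\theta_k^\top)a_k$ and $a(t)=\ee^{-\tau(t)/n}a(0)$. The means of two laws differ by at most $\sqrt n$ times their sliced distance. Using this at $k=0$ and $k=K$ shows that the maximum in the statement is at least $|a_K-\ee^{-\tau(t_K)/n}a_0|^2/(4n)$. The expectation of the numerator is at least
\begin{align*}
\E|a_K|^2-|\E a_K|^2
&=|a_0|^2\Big[\prod_{k<K}\Big(\big(1-\tfrac{\gamma_k}n\big)^2+\tfrac{n-1}{n^2}\gamma_k^2\Big)-\prod_{k<K}\big(1-\tfrac{\gamma_k}n\big)^2\Big]\\
&\ge\frac{n-1}{n^2}|a_0|^2\prod_{k<K}\big(1-\tfrac{\gamma_k}n\big)^2\sum_{k<K}\gamma_k^2 .
\end{align*}
The last product tends to $\ee^{-2\tau(\bar t)/n}$, and $h^{-1}\sum\gamma_k^2\to\int\lambda^2$.
\end{proof}

\subsection{Example 2: Failure of uniform deterministic comparison}

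Theorem~\ref{thm:main}(ii) has no counterpart, with any rate, for comparison curves chosen independently of the directions. This is already visible for Gaussian laws.

\begin{proposition}[\bf Persistent randomness]\label{prop:random}
Let $\lambda\equiv1$ and $\rho_1=\mathcal N(0,I)$. There is $c=c(n,\bar t)>0$ with the following property. For every $h\le\bar t/2$, some nondegenerate Gaussian $\rho_0$ with $m_2(\rho_0)\le1$ satisfies
\[
\inf_{\mu\in\cP_2}\E\big[SW_2^2(\rho_K^h,\mu)\big]\ge c .
\]
\end{proposition}

\begin{proof}
Take $\rho_0=\mathcal N(0,A_0A_0^\top)$ with $A_0=\operatorname{diag}(\delta,\delta^2,\dots,\delta^2)$. Then $\rho_k^h=\mathcal N(0,A_kA_k^\top)$, where
\[
A_{k+1}=A_k-h\theta_k\theta_k^\top A_k+h\,\theta_k\theta_k^\top A_k/|A_k^\top\theta_k| .
\]
Define $v_1:=h\theta_0$ and $v_{k+1}:=v_k-h\theta_k\theta_k^\top v_k+h\sign(\theta_k^\top v_k)\theta_k$. These vectors are nonzero, since $v_{k+1}^\top v_k\ge(1-h)|v_k|^2$. Let $\mathbf e$ be the first coordinate vector. By induction, $A_k\to\sign(\theta_0^\top\mathbf e)\,v_k\mathbf e^\top$ almost surely as $\delta\to0$, for $1\le k\le K$.

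The law of $v_K$ is rotation invariant. Put $c_n:=\int|\theta^\top\mathbf e|\,\sigma(\dd\theta)$, so that $1/n\le c_n<1/\sqrt n$. Projecting $v_{k+1}$ onto $v_k/|v_k|$ gives $\E|v_{k+1}|\ge(1-h/n)\E|v_k|+h/n$. Hence $\E|v_K|\ge1-(1-h/n)^K\ge1-\ee^{-\bar t/(2n)}$.

The distance $W_2$ between two laws is at least the difference of their values of $m_2$. Thus, for every $\mu$,
\[
\E\big[SW_2^2(\rho_K^h,\mu)\big]\ge\int\Var\big(|A_K^\top\theta|\big)\,\sigma(\dd\theta).
\]
By Lemma~\ref{lem:apriori} and dominated convergence, the right side tends as $\delta\to0$ to
\[
\frac1n\E|v_K|^2-c_n^2(\E|v_K|)^2\ge\Big(\frac1n-c_n^2\Big)\big(1-\ee^{-\bar t/(2n)}\big)^2=:2c .
\]
It remains to take $\delta$ small.
\end{proof}

\section{Conclusion}

The iterative sliced controller always stays close to an exact averaged sliced flow. Under integrability conditions on the endpoint laws, the mean squared error has the optimal order $h$, regardless of the regularity of the target or the stability of the flow. Stability enters only when that flow is compared with one from the prescribed initial law, which is a deterministic question. We have not determined whether the order $h$ holds for all laws with finite second moments, or for unbounded targets in the plane.

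\appendix

\section{Proofs in Section~\ref{sec:reverse}}

\subsection{Proof of Lemma~\ref{lem:G}}\label{app:G}

The norm bound follows from \eqref{eq:T}, and $p(cX)=p(X)$ because $U_{cS}=U_S$. Moreover,
\[
\langle p(X'),X\rangle=\int\E\big[\theta^\top X\;Q_\theta(U_{\theta^\top X'})\big]\,\sigma(\dd\theta),
\]
where the expectation is over $(\omega,V)$. The second factor has law $\rho_{1,\theta}$. The monotone coupling maximizes the expected product, so the integral is at most $G(X)$, with equality for $X'=X$. Thus $G$ is a supremum of linear forms of norm at most $m_2(\rho_1)$, and $p(X)\in\partial G(X)$.

To prove minimality, put $X_j:=X-p(X)/j$. We claim that $p(X_j)\to p(X)$. By Fubini's theorem, almost every $\theta$ has the following property: for almost every pair $(\omega,\omega')$, the equality $\theta^\top X(\omega)=\theta^\top X(\omega')$ implies $X(\omega)=X(\omega')$. Fix such a $\theta$, and write $S=\theta^\top X$ and $S_j=\theta^\top X_j$. Since $X_j$ is a function of $X$, almost every tie of $S$ is a tie of $S_j$. Now
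\[
U_{S_j}(\omega,V)=\int\big(\one\{S_j(\omega')<S_j(\omega)\}+V\,\one\{S_j(\omega')=S_j(\omega)\}\big)\rho_0(\dd\omega'),
\]
and the integrand converges almost everywhere to that for $S$. Hence $U_{S_j}\to U_S$ almost surely. All these variables are uniform, so approximating $Q_\theta$ in $L^2(0,1)$ by bounded continuous functions gives $Q_\theta(U_{S_j})\to Q_\theta(U_S)$ in $L^2$. Averaging over $V$, and then over $\theta$ by dominated convergence, proves the claim.

For $\pi\in\partial G(X)$, monotonicity of $\partial G$ gives $\langle\pi-p(X_j),p(X)\rangle\ge0$. In the limit, $\langle\pi,p(X)\rangle\ge\|p(X)\|^2$, and so $\|\pi\|\ge\|p(X)\|$. \qed

\section{Proofs in Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:tube}}\label{app:tube}

Put $a:=r/3$. Divide the indices into consecutive blocks, closing a block as soon as the sum of its increments has norm greater than $a$. The last block may remain open, and on it we set $w_k=0$. Consider a closed block of length $N$ and sum $\Delta$.
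\begin{itemize}
\item If $|\Delta|\le2a$, set $w_k=\Delta/N$ on the block. Its contribution to $\sum|w_k|^2$ is $|\Delta|^2/N\le a^{-2}|\Delta|^4/N$.
\item If $|\Delta|>2a$, set $w_k=\Delta$ at the last index and $w_k=0$ before it. The last increment $d$ satisfies $|d|\ge|\Delta|-a>|\Delta|/2>a$, so the contribution is at most $4a^{-2}|d|^4$.
\end{itemize}
The sequence $M_k$ returns to zero after each closed block, and at all other times $|M_k|\le a+2a=r$.

Let $B_k$ be the sum of $|\Delta|^4/N$ over the nonempty blocks formed from $d_0,\dots,d_{k-1}$, including an open one. If $d_k$ starts a new block, then $B_{k+1}-B_k=|d_k|^4$. Otherwise it extends an open block whose sum $S$ and length $N$ are determined by the past. Expanding the fourth power gives
\begin{align*}
|S+d_k|^4-4|S|^2\langle S,d_k\rangle&\le|S|^4+8|S|^2|d_k|^2+3|d_k|^4\\
&\le\frac{N+1}N|S|^4+(16N+3)|d_k|^4 .
\end{align*}
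Divide by $N+1$ and take conditional expectations, under which the linear term vanishes. In both cases, the conditional expectation of $B_{k+1}-B_k$ is at most that of $16|d_k|^4$. Therefore
\[
\E\sum_k|w_k|^2\le a^{-2}\Big(\E B_K+4\sum_k\E|d_k|^4\Big)\le\frac{20}{a^2}\sum_k\E|d_k|^4 ,
\]
which is the claim. \qed

\subsection{Mass near a quantile}

For $u\in[0,1]$, write $\bar u:=\min\{u,1-u\}$.

\begin{lemma}[\bf Mass near a quantile]\label{lem:window}
Let $0<2b<\alpha<4$ and $b\le1$. Let $\mu$ be a law on $\R$ with $H^2:=\int|\hat\mu(\xi)|^2|\xi|^{\alpha-1}\dd\xi<\infty$. For $u\in(0,1)$, $s=F_\mu^{-1}(u)$, and $r>0$,
\[
\min\big\{\mu([s-r,s+r]),\,2\bar u\big\}\le c(\alpha,b)\,r^bH^{2b/\alpha}\,\bar u^{\,1-2b/\alpha}.
\]
\end{lemma}

\begin{proof}
Put $\ell:=(\bar u/H)^{2/\alpha}$. The right side equals $c\,\bar u(r/\ell)^b$, so we may assume $r\le\ell$. One of the two open half-lines bounded by $s$ has mass at most $\bar u$. Let $s'=s\pm2\ell$ lie in it. Fix $\chi\in C_c^\infty((-2,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, and define
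\[
\psi(x):=\chi\Big(\frac{x-s}r\Big)-\frac r\ell\,\chi\Big(\frac{x-s'}\ell\Big).
\]
Then $\mu([s-r,s+r])\le\int\psi\,\dd\mu+\bar u\,r/\ell$, and
\[
\hat\psi(\xi)=r\big(\ee^{-is\xi}\hat\chi(r\xi)-\ee^{-is'\xi}\hat\chi(\ell\xi)\big).
\]
The function $\hat\chi$ is bounded and Lipschitz, and $|\hat\chi(\xi)|\le c|\xi|^{b-1}$. Using $r\le\ell$ and $b\le1$, we get
\[
|\hat\psi(\xi)|\le cr\min\{\ell|\xi|,(r|\xi|)^{b-1}\}\le cr^b\ell^{1-b}\min\{\ell|\xi|,(\ell|\xi|)^{b-1}\}.
\]
The integral $\int_0^\infty\min\{t^2,t^{2b-2}\}\,t^{1-\alpha}\dd t$ is finite because $2b<\alpha<4$. Fourier inversion and the Cauchy--Schwarz inequality therefore give
\[
\Big|\int\psi\,\dd\mu\Big|\le H\Big(\int|\hat\psi(\xi)|^2|\xi|^{1-\alpha}\dd\xi\Big)^{1/2}\le cH\ell^{\alpha/2}(r/\ell)^b=c\,\bar u\,(r/\ell)^b .
\]
Since $r/\ell\le(r/\ell)^b$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:D}}\label{app:D}

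For a direction $\theta$, put $S:=\theta^\top X$, $S':=\theta^\top(X+M)$, $U:=U_S$, and $U':=U_{S'}$. Expectations in this proof are over $(\omega,V)$. By Lemma~\ref{lem:G},
\[
D(X;M)=\langle p(X+M)-p(X),X+M\rangle=\int D_\theta\,\sigma(\dd\theta),
\]
where $D_\theta:=\E[S'(Q_\theta(U')-Q_\theta(U))]$.

Set $u(z):=F_{\rho_{1,\theta}}(z)$ and $\Delta_u:=\one\{U'>u\}-\one\{U>u\}$. The conditions $Q_\theta(U)>z$ and $U>u(z)$ are equivalent. Hence $Q_\theta(U')-Q_\theta(U)=\int_\R\Delta_{u(z)}\dd z$, and the integrand does not change sign in $z$. Fubini's theorem gives $D_\theta=\int_\R\E[S'\Delta_{u(z)}]\,\dd z$.

For $u\in\{0,1\}$, $\Delta_u=0$ almost surely. Let $u\in(0,1)$ and $s_u:=F_S^{-1}(u)$. Since $U$ and $U'$ are uniform, $\E\Delta_u=0$ and $\E|\Delta_u|\le2\bar u$. If $\Delta_u=1$, then $U\le u$ and $S\le s_u$. If $\Delta_u=-1$, then $S\ge s_u$. As $|S'-S|\le r$,
\[
\E[S'\Delta_u]=\E[(S'-s_u)\Delta_u]\le\E\big[(r-|S-s_u|)\,|\Delta_u|\big].
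\]
Consequently,
\begin{equation}\label{eq:layer}
D_\theta\le r\int_{\{0<u(z)<1\}}\min\big\{\rho_\theta([s_{u(z)}-r,s_{u(z)}+r]),\,2\bar u(z)\big\}\,\dd z .
\end{equation}

In case (b), the integrand is at most $2Ar$ and the domain has length at most $2R$. This proves (b).

For (a), assume that $I_\alpha(\rho)$ and $m_q(\rho_1)$ are finite, and let $H_\theta$ be the quantity $H$ of Lemma~\ref{lem:window} for $\mu=\rho_\theta$. We have $\widehat{\rho_\theta}(\xi)=\hat\rho(\xi\theta)$. Polar coordinates and the Fourier formula for the Riesz energy, valid for $0<\alpha<n$, give
\begin{equation}\label{eq:riesz}
\int H_\theta^2\,\sigma(\dd\theta)=c(n)\int_{\R^n}|\hat\rho(\zeta)|^2|\zeta|^{\alpha-n}\dd\zeta=c(n,\alpha)\,I_\alpha(\rho).
\end{equation}
The last identity holds for every finite measure, as one sees by writing $|x|^{-\alpha}$ as a positive mixture of Gaussians and using Tonelli's theorem.

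By Markov's inequality, $\bar u(z)\le\min\{1,(m_q(\rho_1)/|z|)^q\}$. Since $q(1-2b/\alpha)>1$, it follows that $\int\bar u(z)^{1-2b/\alpha}\dd z\le c\,m_q(\rho_1)$. Lemma~\ref{lem:window} and \eqref{eq:layer} now yield, for almost every $\theta$,
\[
D_\theta\le c\,m_q(\rho_1)\,H_\theta^{2b/\alpha}\,r^{1+b}.
\]
Integrating over $\theta$, and using Jensen's inequality and \eqref{eq:riesz}, proves (a). \qed

\section{Proofs in Section~\ref{sec:forward}}

\subsection{Proof of Lemma~\ref{lem:compact}}\label{app:compact}

By Vitali's theorem, it is enough to show that the states $X=x_K^h$ have uniformly integrable squares and form a totally bounded set for convergence in $\rho_0$-measure.

Put $R_k:=T_k(\theta_k^\top x_k^h)$. By \eqref{eq:step}, $|X|\le|x_0|+\sum_k\gamma_k|R_k|$, so $|X|^2\le2|x_0|^2+2\Gamma\sum_k\gamma_kR_k^2$. Equation~\eqref{eq:T} and Jensen's inequality give, for every Borel set $E$ and every $A>0$,
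\[
\E_0[R_k^2\one_E]\le A\rho_0(E)+\int(|x|^2-A)_+\,\rho_1(\dd x).
\]
This proves uniform integrability.

Fix $\delta>0$ and a state $X$. By Lusin's theorem, each $T_k$ with $k<K$ is finite and continuous on a compact set of $(\rho_k^h)_{\theta_k}$-measure at least $1-\delta/K$. Extend this restriction to a continuous nondecreasing function on $\R$, affinely on the bounded gaps and by constants on the two unbounded ones. With this extension in place of $T_k$, the map \eqref{eq:step} is a homeomorphism of $\R^n$ with $\ee^{2\gamma_k}$-Lipschitz inverse. The composition $\Psi$ of these maps is a homeomorphism with $\ee^{2\Gamma}$-Lipschitz inverse, and $\rho_0(\Psi\ne X)\le\delta$.

By Lemma~\ref{lem:apriori}, there is a cube $B$, independent of $X$, that has mass at least $1-\delta$ under both $\rho_0$ and $\Law X$. We may assume that $B$ is tiled by cubes of side $\delta$. Let $\Sigma$ be the union of the boundaries of these tiles. Separately, divide $B$ into cubic cells of a small side $\eta$.

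The set $\Sigma$ is covered by $c\eta^{1-n}$ balls of radius $\eta$. Hence $\Psi^{-1}(\Sigma)$ is covered by the same number of balls of radius $\ee^{2\Gamma}\eta$. The cells that meet it have total volume at most $c'\eta$, where $c'$ depends only on $n$, $B$, $\delta$, and $\Gamma$. Since $\rho_0$ is absolutely continuous, we can fix $\eta$, independently of $X$, so that these cells have total mass at most $\delta$.

The image under $\Psi$ of any other cell is connected and avoids $\Sigma$. It therefore lies in a single tile or outside $B$. Discard the cells that meet $\Psi^{-1}(\Sigma)$ and the sets $\R^n\setminus B$, $\{X\notin B\}$, and $\{\Psi\ne X\}$. Their total mass is at most $4\delta$. On the remainder, $X$ is within $\delta\sqrt n$ of a function that vanishes outside $B$ and equals the center of some tile on each cell. There are finitely many such functions, and their collection does not depend on $X$. This proves total boundedness. \qed

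\end{document}
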